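# Trajectory Convergence from Energy Decrease along Arbitrary Vector Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study trajectories whose velocity is a combination of given vector fields, no term of which increases an energy function. The fields are only assumed Lipschitz, and need not commute or be independent. We prove that such a trajectory converges, with an error bounded by the square root of its remaining energy decrease, unless all its accumulation points satisfy an explicit degeneracy condition. This gives a coordinate-free form of a theorem of Hendrickx and Gerencsér, who had asked for one. In their setting we also strengthen convergence to finite length, and need only a Lipschitz gradient. We show that the degeneracy condition is exact at second order, determine which families of fields guarantee finite length, and exhibit an open set of systems with non-convergent trajectories. We apply the results to formations of wheeled robots.

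## 1 Introduction

Let $V$ be an energy function on $\mathbb R^n$, and let $y:\mathbb R^+\to\mathbb R^n$ be a trajectory about which we know only that

$$\dot y_i\,\frac{\partial V}{\partial x_i}(y)\le 0,\qquad i=1,\dots,n. \tag{1}$$

This condition singles out the coordinate axes. We replace them by arbitrary vector fields $X_1,\dots,X_m$ on a manifold, and require

$$\dot y=\sum_{i=1}^m u_i(t)X_i(y),\qquad u_i(t)\,g_i(y(t))\le 0\quad\text{for all } i, \tag{2}$$

where $g_i=X_iV$ is the derivative of $V$ along $X_i$. One may think of $m$ actuators, each used at arbitrary times and speeds, but never in the direction that raises the energy. Condition (2) is invariant under changes of coordinates, and reduces to (1) for $X_i=\partial/\partial x_i$.

Hendrickx, Gerencsér and Fidan [8] proved that (1) implies convergence for positive definite quadratic energies, and suggested an extension to position-dependent cones. Hendrickx and Gerencsér [7] treated energies with a locally Lipschitz Hessian. Their main theorem says that either $y$ converges or the Hessian is degenerate in a specific way at every accumulation point (see Remark 1). It gives no quantitative bound, and they leave a coordinate-independent version as an open problem.

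We provide such a version. The new difficulty comes from Lie brackets. In [7], the coordinates with a nonzero partial derivative are asymptotically frozen, so the net motion lies in the span of the other axes. For general fields, a loop of size $r$ made with $X_i$ and $X_j$ produces a displacement of order $r^2$ along $[X_i,X_j]$, and these displacements may add up. We show that near a nondegenerate point they are always paid for by a decrease of energy. At degenerate points they can prevent convergence, in a way that survives all small perturbations of the system.

The usual tools do not cover (2). The damping feedback $u_i=-g_i$ of Jurdjevic and Quinn [9] is one particular choice of inputs, and the invariance principle used to study it yields convergence to a set. The tests of Bhat and Bernstein [3,4] yield convergence to a point, but concern a given differential equation. Łojasiewicz arguments [1] need a bound on the angle between $\dot y$ and $-\nabla V$, which (2) does not supply. Analyses of coordinate descent on manifolds, such as [6], prescribe how directions and steps are selected. The closest results on length are those of Güntürk and Thao [5] for relaxed projections onto subspaces in arbitrary order, extended to polyhedral cones by Bauschke and Tung [2]. There the energy is a squared norm and the sets are fixed.

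Section 2 contains the statements, Section 3 examines their tightness, and Section 4 applies them to wheeled robots. The two main theorems are proved in Section 5, and Section 6 lists open questions.

## 2 Main results

Let $M$ be a smooth manifold, for instance $\mathbb R^n$. Distances and lengths refer to any fixed Riemannian metric. We assume that $V:M\to\mathbb R$ has a locally Lipschitz differential and that $X_1,\dots,X_m$ are locally Lipschitz. A *trajectory* is a locally absolutely continuous curve $y$, together with locally integrable inputs $u_i$ such that $\dot y=\sum_i u_iX_i(y)$. Relations involving derivatives or inputs are understood almost everywhere. We write

$$I(x)=\{i: g_i(x)=0\},\qquad D_J(x)=\operatorname{span}\{X_j(x):j\in J\}.$$

**Definition 1** *A point $\bar x$ is* singular *if, for some nonempty $J\subseteq I(\bar x)$, one of the following holds:*

*(i) $\dim D_J$ is not constant on any neighborhood of $\bar x$;*

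*(ii) there is a nonzero $v\in D_J(\bar x)$ with $Dg_j(\bar x)v=0$ for all $j\in J$.*

*Otherwise $\bar x$ is* regular.

When the $g_j$ are not $C^1$, the equations in (ii) have the following meaning: in a chart, there are $p_k,q_k\to\bar x$ and $t_k\downarrow0$ with

$$\frac{p_k-q_k}{t_k}\to v,\qquad \frac{g_j(p_k)-g_j(q_k)}{t_k}\to0\quad\text{for all }j\in J. \tag{3}$$

This is the notion of derivative used in Kummer's inverse function theorem [10]. It does not depend on the chart, and agrees with the usual one for $C^1$ functions. For independent fields and $C^1$ functions $g_i$, regularity means that all principal minors of the matrix $(X_jg_i(\bar x))_{i,j\in I(\bar x)}$ are nonzero. This matrix need not be symmetric.

Our first theorem tolerates integrable violations of (2), measured by

$$P(t)=\int_t^\infty\sum_i\max\{u_ig_i(y),0\}\,d\tau .$$

Under (2) we have $P\equiv0$.

**Theorem 1** *Let $y:\mathbb R^+\to M$ be a trajectory with $P(0)<\infty$. Exactly one of the following holds:*

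*(a) $y$ converges to a regular point $\bar y$, and for all large $t$,*
$$\operatorname{dist}(y(t),\bar y)^2\le C\big(V(y(t))-V(\bar y)+2P(t)\big),$$
*where $C$ depends on the system and on $\bar y$, but not on the trajectory;*

*(b) every accumulation point of $y$ is singular.*

Case (b) includes trajectories without accumulation points. Case (a) can be strengthened when the brackets do not act on the energy at the limit.

**Theorem 2** *Suppose that (2) and case (a) hold, together with one of the following:*

*(A1) the fields are constant in some chart around $\bar y$;*

*(A2) $\bar y$ is a critical point of $V$;*

*(A3) the $g_i$ are $C^1$ near $\bar y$, and $X_ig_j(\bar y)=X_jg_i(\bar y)$ for all $i,j\in I(\bar y)$.*

*Then $y$ has finite length, and for all large $t$,*
$$\int_t^\infty|\dot y|\,d\tau\le C\sqrt{V(y(t))-V(\bar y)} .$$

For $C^1$ fields and a $C^2$ energy, (A3) says that $[X_i,X_j]V(\bar y)=0$ for $i,j\in I(\bar y)$. The example $V(x)=x^2$ shows that the exponents in both theorems are optimal. We now return to the setting of [7].

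**Corollary 3** *Let $M=\mathbb R^n$.*

*(i) If $V$ is $C^2$ and $y$ satisfies (1), then either $y$ has finite length, or every accumulation point $\bar y$ admits $v\neq0$ with*
$$v_i\,\frac{\partial V}{\partial x_i}(\bar y)=0\quad\text{and}\quad v_i\,\big(\nabla^2V(\bar y)v\big)_i=0\qquad\text{for all }i. \tag{4}$$

*(ii) If $V$ is strongly convex and the $X_i$ are any constant vectors, then every trajectory satisfying (2) has finite length.*

**PROOF.** In both cases (A1) holds and the $D_J$ are constant. In (i), the vector of Definition 1(ii) is supported on $J$ and satisfies $(\nabla^2V(\bar y)v)_j=0$ on $J$, which gives (4). In (ii), sublevel sets are compact, so $y$ has an accumulation point. Moreover all points are regular. Indeed, (3) with $v\in D_J$ gives $\langle\nabla V(p_k)-\nabla V(q_k),p_k-q_k\rangle=o(t_k^2)$, and strong convexity then forces $v=0$. □

**Remark 1** Condition (4) implies $v^T\nabla^2V(\bar y)v=0$. If the Hessian is semidefinite, then $v$ lies in its kernel, which is the conclusion stated in [7, Theorem 1]. For indefinite Hessians, the last step of the argument in [7] gives only the vanishing of the quadratic form, and the kernel statement can fail. For example, $y(t)=(0,\sin t)$ satisfies (1) for $V=x_1x_2$, whose Hessian is invertible. Condition (4) is valid in all cases.

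## 3 Tightness

### 3.1 The assumptions of Theorem 1

We first show that no test based on two derivatives of $V$ can exclude more points than Definition 1 does.

**Proposition 4** *Let $V$ and the $X_i$ be smooth, and let $\dim D_J$ be constant near $\bar x$ for all $J\subseteq I(\bar x)$. Then $\bar x$ is singular if and only if some smooth energy, agreeing with $V$ to second order at $\bar x$, admits a non-convergent trajectory that satisfies (2) and accumulates at $\bar x$.*

**PROOF.** Regularity depends only on the first two derivatives of $V$ at $\bar x$, so Theorem 1 gives one implication.

Conversely, take $J$ and $v=\sum_{j\in J}c_jX_j(\bar x)$ as in Definition 1(ii). Choose a chart centered at $\bar x$ in which $\sum_{j\in J}c_jX_j$ is the constant field $e_1$. Let $\eta(s)$ be the orthogonal projection of $\nabla V(se_1)$ on $D_J(se_1)$. It is smooth, and $\eta(s)=O(s^2)$ because $g_j(se_1)=O(s^2)$ for $j\in J$. The function

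$$Q(x)=\int_0^{x_1}\eta_1(s)\,ds+\sum_{k\ge2}x_k\eta_k(x_1)$$

is $O(|x|^3)$ and satisfies $\nabla Q(se_1)=\eta(s)$. Extend it to $M$ by a cutoff. Then $X_j(V-Q)(se_1)=0$ for $j\in J$ and small $s$. Hence $y(t)=\epsilon\sin(t)e_1$ satisfies (2) for $V-Q$ when $\epsilon$ is small. □

Next, Lipschitz continuity of the fields cannot be relaxed even by a logarithm.

**Example 1** On $\mathbb R^2\times S^1\times\mathbb R$, with coordinates $(x_1,x_2,\theta,w)$, let $V=w$, $\phi(s)=s\log(1/|s|)$ and

$$X_1=\partial_{x_1}+(x_1+x_2)\partial_w,\qquad X_2=\partial_{x_2}+\phi(x_1)\partial_\theta+(x_2-x_1)\partial_w .$$

The matrix $(X_jg_i)$ has principal minors $1,1,2$, so all points are regular. Put $a_k=1/(\sqrt k\log k)$ for $k\ge3$. At stage $k$, which lasts one time unit, move $(x_1,x_2)$ from $(-1)^k(a_k,a_k)$ to $(-1)^{k+1}(a_{k+1},a_{k+1})$, using first $X_1$ and then $X_2$. Both moves satisfy (2), and $w$ drops by at most $8a_k^2$, which is summable. The angle $\theta$ increases by $(a_k+a_{k+1})\phi(a_{k+1})\sim1/(k\log k)$. The trajectory thus accumulates on a whole circle.

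The rank condition in Definition 1 is needed as well.

**Example 2** On $\mathbb R^3$, let $V=x_1^2/2+x_3$, $X_1=\partial_{x_1}$, $X_2=\partial_{x_1}+x_3\partial_{x_2}$ and $X_3=\partial_{x_3}$. The curve $y(t)=(0,\sin t,e^{-t})$ satisfies (2) with $u=(-e^t\cos t,\,e^t\cos t,\,-e^{-t})$. None of its accumulation points satisfies Definition 1(ii).

### 3.2 Finite length and Lie brackets

**Proposition 5** *Let the $X_i$ be smooth, with every $D_J$ of locally constant dimension. The following are equivalent:*

*(i) $[X_i,X_j](x)\in D_{\{i,j\}}(x)$ for all $i,j,x$;*

*(ii) for every smooth $V$, every trajectory satisfying (2) and having a regular accumulation point has finite length.*

**PROOF.** Condition (i) implies (A3), and hence (ii).

Suppose now that $[X_1,X_2](\bar x)\notin D_{\{1,2\}}(\bar x)$. This space is then a plane. Choose a covector that vanishes on it, equals $-2$ on $[X_1,X_2](\bar x)$, and is nonzero on every $X_l(\bar x)$ outside the plane. Take $V$ with this differential at $\bar x$, and set $H_{ij}=X_jg_i$ for $i,j\in\{1,2\}$. We have $H_{21}-H_{12}=-2$ at $\bar x$, and the symmetric part of $H(\bar x)$ can be set freely through the second derivatives of $V$. We arrange that

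$$H(\bar x)=\begin{pmatrix}1/40&1\\-1&1/40\end{pmatrix}.$$

By constancy of the ranks, each $X_l$ with $l\in I(\bar x)$ is a smooth combination of $X_1,X_2$ near $\bar x$, and $g_l$ is the same combination of $g_1,g_2$. So if $J\subseteq I(\bar x)$ and $v=\sum_Jc_jX_j(\bar x)=\alpha X_1(\bar x)+\beta X_2(\bar x)$, then $\sum_Jc_jDg_j(\bar x)v=(\alpha^2+\beta^2)/40$. Hence $\bar x$ is regular. By continuity, there is a ball around $\bar x$ on which all points are regular, $|H_{ii}|\le1/20$, and $H_{12},-H_{21}\in[1/2,2]$.

Let $a_k=1/k$ for $k\ge k_0$. Since $(g_1,g_2)$ is a submersion at $\bar x$, we can start at distance $O(a_{k_0})$ from $\bar x$ with $g_1=a_{k_0}$ and $g_2=0$. The legs $k=k_0,k_0+1,\dots$ follow the fields $-X_1,-X_2,X_1,X_2$ cyclically. They stop, respectively, when

$$g_2=a_{k+1},\qquad g_1=-a_{k+1},\qquad g_2=-a_{k+1},\qquad g_1=a_{k+1}.$$

Suppose leg $k$ uses $\pm X_i$, and let $j$ be the other index. We claim that at its start $|g_i|=a_k$, $u_ig_i<0$, $|g_j|\le2a_{k-1}$, and $g_j$ is zero or opposite in sign to its target. This is true for $k=k_0$. If it is true for $k$, then $g_j$ moves towards its target at a speed in $[1/2,2]$, so the leg lasts between $a_{k+1}/2$ and $10a_k$. Meanwhile $g_i$ changes by at most $a_k/2$ and keeps its sign. This proves (2) on the leg, and the claim for $k+1$.

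Leg $k$ lowers $V$ by at most $20a_k^2$. For large $k_0$, estimate (9) below therefore keeps the trajectory in a compact part of the ball, so the construction continues forever. Its duration and length are infinite because $\sum a_k=\infty$. □

### 3.3 Persistent non-convergence

The non-convergent example in [7] is fragile: adding $\epsilon|x|^2$ to its energy makes all trajectories converge. With non-commuting fields, non-convergence can occur on an open set of systems, even under the strict condition

$$u_i\ne0\ \Longrightarrow\ u_ig_i(y)<0 . \tag{5}$$

**Theorem 6** *There are a linear energy and 19 polynomial vector fields on $\mathbb R^{76}$ with the following property. Every smooth energy and family of fields close enough to them, in the $C^3$ norm on the unit ball, admit a bounded non-convergent trajectory satisfying (5). This trajectory stays in a ball on which the fields are independent.*

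Steering along brackets by small loops is classical, see e.g. [12]. Here the loops must also obey (5) and consume much less energy than the area they enclose.

**PROOF.** *The system.* We use coordinates $x,a,b\in\mathbb R^{\{0,\dots,18\}}$, $c\in\mathbb R^{\{1,\dots,18\}}$ and $w\in\mathbb R$. In this proof $i$ ranges over $\{1,\dots,9\}$ and $j$ over $\{10,\dots,18\}$. Choose 81 vectors $F_{ij}$ whose nonnegative combinations fill the 75-dimensional space $\{w=0\}$. Set $V=w$ and

$$g_0=a_0+\sum_{l=0}^{18}b_lx_l,\qquad g_i=a_i+c_ix_i+x_0-4\sum_jx_j,\qquad g_j=a_j+c_jx_j+x_0,$$

$$X_0=\partial_{x_0}+g_0\partial_w,\qquad X_i=\partial_{x_i}+g_i\partial_w,\qquad X_j=\partial_{x_j}+g_j\partial_w+\sum_ix_iF_{ij}.$$

Then $g_l=X_lV$, and the fields are independent at the origin. Consider the map

$$\Psi=\big(x,\ (g_l)_{l\ge0},\ (X_lg_0)_{l\ge0},\ (X_lg_l)_{l\ge1}\big)\in\mathbb R^{75}.$$

It does not depend on $w$, and equals $(0,a,b,c)$ when $x=0$. Its differential $\Lambda$ at the origin thus has kernel $\mathbb R\partial_w$. At the origin we also have $\Lambda[X_0,X_l]=0$ and $\Lambda[X_i,X_j]=\Lambda F_{ij}=:f_{ij}$.

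The $f_{ij}$ positively span $\mathbb R^{75}$. So there is $\beta>0$ such that every $e\in\mathbb R^{75}$ satisfies $\langle e,f_{ij}\rangle\le-2\beta|e|$ for some pair $(i,j)$. Put $\Gamma=\beta+\max|f_{ij}|$ and $K=\Gamma+\Gamma^2/(2\beta)$.

Now perturb the energy and the fields by at most $\epsilon^2$ in $C^3$, and let $V,X_l,g_l,\Psi$ refer to the perturbed system. Implied constants depend only on the unperturbed one. We take $\epsilon$ small, and then $k_0$ large. On the ball $B(0,\epsilon)$ we have $D\Psi=\Lambda+O(\epsilon)$ and $dV=dw+O(\epsilon)$, while $(\Psi,V)(0)=O(\epsilon^2)$. By the inverse function theorem, $(\Psi,V)$ takes each value of size $O(\epsilon^2)$ exactly once in this ball, at a point of norm $O(\epsilon^2)$.

For $k\ge k_0$ let $r=k^{-1/2}$ and $\sigma=k^{-1/4}$. Define a target value $\psi_k$ of $\Psi$ by

$$x_0=\epsilon^2\sin(\log k),\quad g_0=\sigma r,\quad g_i=r,\quad g_j=-r,\quad X_ig_0=-2\sigma\quad\text{for all }i,j,$$

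the other entries being zero. Then $|\psi_k|=O(\epsilon^2)$ and $k|\psi_{k+1}-\psi_k|=O(\epsilon^2)$.

*One loop.* Fix a pair $(i,j)$ and a point $p$ with $|p|=O(\epsilon^2)$ and $|\Psi(p)-\psi_k|\le Kr^2$. Consider any path from $p$, of duration at most $20r$, that follows one of $\pm X_0,\pm X_i,\pm X_j$ at a time. Write $\xi_l=\int u_l$ for the integrated inputs. The functions $X_{l'}g_l$ are uniformly Lipschitz, so along the path

$$g_0=\sigma(r-2\xi_i)+O(r^2),\qquad X_ig_i,\ X_jg_j=O(r),\qquad X_0g_i,\ X_0g_j=1+O(\epsilon),$$
$$g_i=r+\xi_0-4\xi_j+O(\epsilon r),\qquad g_j=-r+\xi_0+O(\epsilon r).$$

These relations show that the following nine legs are well defined. In the last column, the first entry is correct up to $O(\epsilon)$ and the other two are exact.

| Leg | Field | Stopping rule | Final $(\xi_0,\xi_i,\xi_j)/r$ |
|---|---|---|---|
| 1 | $-X_0$ | $g_i=-\sigma r$ | $(-1,0,0)$ |
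| 2 | $X_i$ | duration $r$ | $(-1,1,0)$ |
| 3 | $X_0$ | $g_j=-\sigma r$ | $(1,1,0)$ |
| 4 | $X_j$ | duration $r$ | $(1,1,1)$ |
| 5 | $X_0$ | $g_i=\sigma r$ | $(3,1,1)$ |
| 6 | $-X_i$ | duration $r$ | $(3,0,1)$ |
| 7 | $-X_0$ | $g_j=\sigma r$ | $(1,0,1)$ |
| 8 | $-X_j$ | duration $r$ | $(1,0,0)$ |
| 9 | $-X_0$ | $\xi_0=0$ | $(0,0,0)$ |

On every leg the active index $l$ satisfies $u_lg_l=-\sigma r+O(r^2)<0$. On odd legs this follows from the formula for $g_0$. On even legs it follows from the preceding stopping rule and $X_lg_l=O(r)$. So (5) holds, and $V$ drops by $O(\sigma r^2)=O(k^{-5/4})$.

Insert $X_l(y)=X_l(p)+\sum_{l'}\xi_{l'}DX_l(p)X_{l'}(p)+O(r^2)$ in the equation of motion. All the $\xi_l$ return exactly to zero, so the endpoint $p'$ satisfies

$$p'-p=\sum_{l<l'}\Big(\int\xi_l\,d\xi_{l'}\Big)[X_l,X_{l'}](p)+O(r^3).$$

The integrals are $O(r^2)$, and $\int\xi_i\,d\xi_j=r^2$. Hence

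$$\Psi(p')-\Psi(p)=r^2\big(f_{ij}+O(\epsilon)\big). \tag{6}$$

*Concatenation.* Start at the point $p_{k_0}$ where $(\Psi,V)=(\psi_{k_0},0)$. Suppose that $p_k$ has been reached, with $|p_k|=O(\epsilon^2)$, and that $e_k=k(\Psi(p_k)-\psi_k)$ has norm at most $K$. Perform the loop for a pair with $\langle e_k,f_{ij}\rangle\le-2\beta|e_k|$, and call its endpoint $p_{k+1}$. By (6), $e_{k+1}=e_k+f_{ij}+O(\epsilon)$, and the error term is at most $\beta$. Therefore

$$|e_{k+1}|\le|e_k|+\Gamma,\qquad |e_{k+1}|^2\le|e_k|^2-2\beta|e_k|+\Gamma^2 .$$

Using the first bound if $|e_k|\le\Gamma^2/(2\beta)$ and the second otherwise, we get $|e_{k+1}|\le K$. The total drop of $V$ since the start is $O(k_0^{-1/4})\le\epsilon^2$. So $(\Psi,V)(p_{k+1})=O(\epsilon^2)$, which gives $|p_{k+1}|=O(\epsilon^2)$ uniformly in $k$ and completes the induction.

The total duration is infinite. The coordinate $x_0$ of $p_k$ is $\epsilon^2\sin(\log k)+O(1/k)$, which does not converge. □

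## 4 Example of application

### 4.1 System description

Consider $N$ unicycle robots. Robot $i$ has heading $\theta_i\in S^1$ and carries a sensor at position $q_i\in\mathbb R^2$, a distance $\ell$ ahead of its axle. With $e_i=(\cos\theta_i,\sin\theta_i)$ and $n_i=(-\sin\theta_i,\cos\theta_i)$, its motion is

$$\dot q_i=s_ie_i+\ell\omega_in_i,\qquad\dot\theta_i=\omega_i,$$

where $s_i$ is the forward speed and $\omega_i$ the turning rate. The formation is rated by a $C^2$ function $F(q)$ with $\mu\,\mathrm{Id}\preceq\nabla^2F\preceq L\,\mathrm{Id}$ and $\mu>0$. A robot drives or turns only when its measurements guarantee that this action does not increase $F$:

$$s_i\langle\nabla_iF,e_i\rangle\le0,\qquad\omega_i\langle\nabla_iF,n_i\rangle\le0 .$$

The inputs are otherwise arbitrary locally integrable functions. The bracket of driving and turning is a sideways motion, so no choice of coordinates puts this system in the form (1). Note also that the energy does not involve the headings.

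### 4.2 Analysis using Theorems 1 and 2

**Proposition 7** *If $F(q(0))-\min F<\mu^2\ell^2/(2L)$, then $\int_0^\infty(|s_i|+|\omega_i|)\,dt<\infty$ for every $i$. In particular all positions and headings converge.*

**PROOF.** The trajectory stays in a compact sublevel set, on which $|\nabla F|^2\le2L(F-\min F)<\mu^2\ell^2$. Let $S_i,T_i$ be the fields multiplying $s_i,\omega_i$. They are independent, with $S_iF=\langle\nabla_iF,e_i\rangle$ and $T_iF=\ell\langle\nabla_iF,n_i\rangle$.

At a point $x$ of the sublevel set, let $v=\sum_i(\alpha_iS_i+\beta_iT_i)\ne0$ involve only fields indexed by some $J\subseteq I(x)$. Put $z_i=\alpha_ie_i+\ell\beta_in_i$. Then

$$\sum_i\big(\alpha_iD(S_iF)v+\beta_iD(T_iF)v\big)=z^T\nabla^2F\,z+\sum_i\big(\alpha_i\beta_i\langle\nabla_iF,n_i\rangle-\ell\beta_i^2\langle\nabla_iF,e_i\rangle\big).$$

The terms in $\alpha_i\beta_i$ vanish, since $\beta_i\neq0$ implies $T_iF=0$. The expression is thus at least $\sum_i\big(\mu\alpha_i^2+\ell(\mu\ell-|\nabla_iF|)\beta_i^2\big)>0$, so $x$ is regular. By Theorem 1 the trajectory converges.

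The only nonzero brackets are the $[T_i,S_i]$, and $[T_i,S_i]F=T_iF/\ell$. Hence (A3) holds at the limit, and Theorem 2 gives finite length. □

## 5 Proofs of Theorems 1 and 2

### 5.1 Introduction and proof structure

We fix a regular point $\bar x$, work in a chart around it, and write $I=I(\bar x)$. For a set $J$ of indices, $J^c$ is its complement in $\{1,\dots,m\}$, and

$$|u_J|=\sum_{j\in J}|u_j|,\qquad X_Ju_J=\sum_{j\in J}u_jX_j,\qquad r_J(x)=\max_{j\in J}|g_j(x)|,$$

with $r_\emptyset=0$. Constants $C$ may change from line to line, and depend only on the system, the chart and $\bar x$. We will use the fact that an absolutely continuous function has zero derivative almost everywhere on its zero set.

Motion along $X_i$ costs energy at the rate $|g_i|$, so it is nearly free where $g_i$ is small. Given a scale $\rho$, we deform the trajectory by $O(\rho)$ so as to remove this cheap motion. Where $k$ of the $|g_i|$ are much smaller than the others, we project onto their common zero set along the corresponding fields, successively for $k=1,\dots,m$. The length of the deformed curve is then bounded by a constant times the energy spent, divided by $\rho$. Composing retractions onto strata is a device familiar from stratification theory [11].

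Section 5.2 constructs the projections, and Section 5.3 proves Theorem 1. Section 5.4 proves Theorem 2 by an induction on the set of fields, as is done for subspaces in [5].

### 5.2 Projections along the fields

**Lemma 8** *There is an open ball $U_0$ centered at $\bar x$ such that the following holds for every nonempty $J\subseteq I$. For some $J'\subseteq J$, the columns of $Y=(X_j)_{j\in J'}$ form a basis of $D_J$ on $U_0$, with $|c|\le C|Y(x)c|$. There is a Lipschitz map $a:U_0\to\mathbb R^{J'}$ with $|a|\le Cr_J$, such that*
$$\pi_J(x)=x+Y(x)a(x)$$
*satisfies $r_J(\pi_J(x))=0$. Finally, if $x(t)$ is absolutely continuous in $U_0$ and $\pi(t)=\pi_J(x(t))$, then*
$$|\dot\pi|\le C\operatorname{dist}\big(\dot\pi,D_J(x(t))\big). \tag{7}$$

**PROOF.** Choose $J'$ indexing a basis of $D_J(\bar x)$. The rank is constant, so it indexes a basis nearby. If $J'$ is empty, the identity map works. Otherwise let $G=(g_j)_{j\in J'}$. For $j\in J$ we have $X_j=Y\alpha_j$ with $\alpha_j$ Lipschitz, and so $g_j=\alpha_j^TG$. We claim that for $p,q,x$ near $\bar x$,

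$$|p-q|\le C\big(|G(p)-G(q)|+\operatorname{dist}(p-q,D_J(x))\big).$$

If not, there are $p_k,q_k\to\bar x$, with $t_k=|p_k-q_k|>0$, such that $(p_k-q_k)/t_k$ tends to a unit vector of $D_J(\bar x)$ and $G(p_k)-G(q_k)=o(t_k)$. Since $G(q_k)\to0$ and $\alpha_j$ is Lipschitz, this gives (3), contradicting regularity.

The claim provides $\mu,\eta>0$ such that, for $x$ near $\bar x$, the map $\phi_x(a)=G(x+Y(x)a)$ satisfies $|\phi_x(a)-\phi_x(a')|\ge\mu|a-a'|$ on the closed ball of radius $\eta$. By invariance of domain, the image of the open ball is open. Its boundary lies in the image of the sphere, hence at distance at least $\mu\eta$ from $\phi_x(0)=G(x)$.

So when $|G(x)|<\mu\eta$, the map $\phi_x$ has a unique zero $a(x)$ in the ball, and $|a(x)|\le|G(x)|/\mu$. This zero is Lipschitz in $x$, because

$$\mu|a(x)-a(x')|\le|\phi_x(a(x'))-\phi_{x'}(a(x'))|\le C|x-x'| .$$

Applying the claim to $\pi(t+h)$, $\pi(t)$ and $x(t)$, dividing by $|h|$ and letting $h\to0$ gives (7). □

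### 5.3 Displacement versus energy

The next estimate makes no assumption on the signs of the inputs.

**Proposition 9** *There are a ball $U$ centered at $\bar x$ and $\rho_0>0$ such that, for every trajectory $y:[t_0,t_1]\to U$ and every $\rho\in(0,\rho_0]$,*
$$|y(t_1)-y(t_0)|\le C\rho+C\int_{t_0}^{t_1}\sum_i\min\Big\{1,\frac{|g_i(y)|}{\rho}\Big\}|u_i|\,dt. \tag{8}$$
*Consequently,*
$$|y(t_1)-y(t_0)|^2\le C\int_{t_0}^{t_1}\sum_i|u_ig_i(y)|\,dt. \tag{9}$$

Shrink $U_0$ and choose $\rho_0\le1$ so that $|g_i|\ge\rho_0$ on $U_0$ for $i\notin I$. Fix $\rho\le\rho_0$; no constant below depends on it. Let $\gamma_i=\min\{|g_i|,\rho\}$. Let $\lambda_1(x)\le\dots\le\lambda_m(x)$ be the numbers $\gamma_i(x)$ in increasing order, and put $\lambda_{m+1}=\rho$. All these functions are $C$-Lipschitz. For $1\le k\le m+1$, define the seminorms

$$\|\xi\|_{k,x}=\inf_{u\in\mathbb R^m}\Big\{\sum_i\max\{\gamma_i(x),\lambda_k(x)\}\,|u_i|+\Big|\xi-\sum_iu_iX_i(x)\Big|\Big\}.$$

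They have three elementary properties.

(N1) $\lambda_k(x)|\xi|\le C\|\xi\|_{k,x}$. Indeed, all weights are at least $\lambda_k(x)$, and $\lambda_k(x)\le1$.

(N2) If $|x'-x|\le C\lambda_k(x)$, then $\|\xi\|_{k,x'}\le C'\|\xi\|_{k,x}$. Indeed, the weights and the fields change by $O(\lambda_k(x))$ between $x$ and $x'$.

(N3) If $\lambda_{k+1}(x)\le4\lambda_k(x)$, then $\|\xi\|_{k+1,x}\le4\|\xi\|_{k,x}$.

For $1\le k\le m$, let $O_k=\{x\in U_0:2\lambda_k(x)<\lambda_{k+1}(x)\}$. On this open set, $J=\{j:\gamma_j(x)\le\lambda_k(x)\}$ is locally constant. It is contained in $I$, since $\gamma_j<\rho$ for $j\in J$. Moreover $r_J=\lambda_k$, and $\gamma_i\ge\lambda_{k+1}$ for $i\notin J$.

Let $\chi$ equal $1$ on $[0,1/4]$ and decrease linearly to $0$ on $[1/4,1/2]$. Define

$$R_k(x)=x+\chi\Big(\frac{\lambda_k(x)}{\lambda_{k+1}(x)}\Big)\big(\pi_J(x)-x\big)\quad\text{on }O_k,\qquad R_k(x)=x\quad\text{on }U_0\setminus O_k .$$

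**Claim 1:** $R_k$ is Lipschitz, and $|R_k(x)-x|\le C\lambda_k(x)$.

**PROOF.** The bound follows from Lemma 8. The cutoff factor has local Lipschitz constant $O(1/\lambda_{k+1})$ and multiplies a Lipschitz vector of size $O(\lambda_k)$. So $R_k-\mathrm{id}$ is locally $C$-Lipschitz on $O_k$. It tends to zero at every boundary point of $O_k$ in $U_0$, through the cutoff if $\lambda_{k+1}>0$ there, and through the bound otherwise. Since it vanishes outside $O_k$ and $U_0$ is convex, it is Lipschitz on $U_0$. □

**Claim 2:** If $x(t)$ is absolutely continuous, and $x(t)$ and $z(t)=R_k(x(t))$ lie in $U_0$, then $\|\dot z\|_{k+1,z}\le C\|\dot x\|_{k,x}$.

**PROOF.** By Claim 1 and (N2), it suffices to bound $\|\dot z\|_{k+1,x}$. At almost every time with $x\notin O_k$ we have $\dot z=\dot x$, and (N3) applies. At almost every other time,

$$\dot z=(1-\chi)\dot x+\dot\chi\,(\pi-x)+\chi\dot\pi ,$$

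where $\chi$ and $\pi=\pi_J$ are evaluated along the curve. The first term vanishes unless $\lambda_{k+1}\le4\lambda_k$, so it is controlled by (N3).

The fields indexed by $J$ have weight $\lambda_{k+1}$ in $\|\cdot\|_{k+1,x}$. Expanding in the basis $Y$ thus gives

$$\|v\|_{k+1,x}\le C\lambda_{k+1}|v|\qquad\text{for }v\in D_J(x). \tag{10}$$

The second term lies in $D_J(x)$ and has length at most $C\lambda_k|\dot x|/\lambda_{k+1}$. It is controlled by (10) and (N1).

For the third term, take any decomposition $\dot x=\sum_iu_iX_i(x)+b$, and let $S=\sum_i\max\{\gamma_i,\lambda_k\}|u_i|+|b|$ be its cost. Since $\dot\pi=\dot x+Y\dot a+\dot Ya$, we can write

$$\dot\pi=X_{J^c}u_{J^c}+b'+v,\qquad b'=b+\dot Ya,\qquad v\in D_J(x).$$

The term $\dot Ya$ accounts for the variation of the fields. As they are Lipschitz, $|\dot Ya|\le C\lambda_k|\dot x|\le CS$ by (N1). Hence $|b'|\le CS$. By (7), $|\dot\pi|\le C(|u_{J^c}|+|b'|)$, and so the same bound holds for $|v|$. Using (10), and $\gamma_i\ge\lambda_{k+1}$ on $J^c$, we obtain

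$$\|\dot\pi\|_{k+1,x}\le\sum_{i\notin J}\gamma_i|u_i|+|b'|+C\lambda_{k+1}\big(|u_{J^c}|+|b'|\big)\le CS .$$

Taking the infimum over decompositions proves the claim. □

**PROOF of Proposition 9.** Let $U$ have half the radius of $U_0$, and set $z=R_m\circ\dots\circ R_1(y)$. Each $R_k$ moves points by at most $C\rho$. After reducing $\rho_0$, all intermediate curves therefore lie in $U_0$, and $|z-y|\le C\rho$. By (N1) and $m$ applications of Claim 2,

$$\rho|\dot z|\le C\|\dot z\|_{m+1,z}\le C\|\dot y\|_{1,y}\le C\sum_i\gamma_i(y)|u_i| .$$

Integration gives (8).

Let $E$ be the integral in (9). If $0<E\le\rho_0^2$, take $\rho=\sqrt E$ in (8). If $E=0$, let $\rho\to0$. If $E>\rho_0^2$, then (9) holds because $U$ is bounded. □

**PROOF of Theorem 1.** The two cases exclude each other. Suppose that (b) fails, and take for $\bar x$ a regular accumulation point $\bar y$. Since $\frac d{dt}V(y)=\sum_iu_ig_i(y)$,

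$$\int_t^{T}\sum_i|u_ig_i(y)|\,d\tau=V(y(t))-V(y(T))+2P(t)-2P(T).$$

Letting $T\to\infty$ along a sequence with $y(T)\to\bar y$, we find

$$E(t):=\int_t^\infty\sum_i|u_ig_i(y)|\,d\tau=V(y(t))-V(\bar y)+2P(t)<\infty .$$

In particular $E(t)\to0$. Choose $t_0$ for which $|y(t_0)-\bar y|+\sqrt{CE(t_0)}$ is less than half the radius of $U$. By (9), the trajectory cannot leave $U$ after $t_0$. Applying (9) on $[t,T]$ and using the same sequence gives $|y(t)-\bar y|^2\le CE(t)$ for all $t\ge t_0$. This is (a). □

### 5.4 Finite length

We now assume that one of (A1)–(A3) holds at $\bar x$. Under (A1) we use the chart it provides. We first isolate the part of the energy that belongs to a given set of fields.

**Lemma 10** *For each nonempty $J\subseteq I$ there is a Lipschitz function $W$ near $\bar x$, with $|W|\le Cr_J^2$, having the following property. For every $\delta\in(0,1]$, all trajectories in a small enough neighborhood of $\bar x$ satisfy*
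$$\frac d{dt}W(y)\le\sum_{j\in J}u_jg_j(y)+r_J(y)\big(\delta|u_J|+C|u_{J^c}|\big),$$
*where $C$ does not depend on $\delta$.*

**PROOF.** We use the notation of Lemma 8 and its proof. If $J'$ is empty, take $W=0$.

Under (A3), the matrix $A=DG(\bar x)Y(\bar x)$ is symmetric, and it is invertible by regularity. Let $W=\frac12G^TA^{-1}G$. Write $X_Ju_J=Yc$, so that $|c|\le C|u_J|$ and $G^Tc=\sum_Ju_jg_j$. Then

$$\dot W=G^Tc+G^T\big(A^{-1}DG(y)Y(y)-\mathrm{Id}\big)c+G^TA^{-1}DG(y)X_{J^c}u_{J^c}.$$

The matrix in parentheses tends to zero as $y\to\bar x$, which gives the result.

Under (A1) or (A2), let $W=V-V\circ\pi_J$. Let $\kappa$ be the product of $\sup|\nabla V|$ and the Lipschitz constant of $Y$, both taken on a ball containing the neighborhood and its image under $\pi_J$. In either case $\kappa$ can be made arbitrarily small.

Since $Y(\pi)^T\nabla V(\pi)=0$, we have $|Y(x)^T\nabla V(\pi_J(x))|\le C\kappa r_J(x)$. Taylor's formula at $\pi_J(x)$ then gives $|W|\le Cr_J^2$. Along a trajectory, $\dot\pi=X_{J^c}(y)u_{J^c}+Y(y)c+\dot Ya$ for some $c$ with $|c|\le C|u|$. Hence

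$$\dot W=\sum_{j\in J}u_jg_j+\big(\nabla V(y)-\nabla V(\pi)\big)^TX_{J^c}u_{J^c}-\nabla V(\pi)^T\big(Y(y)c+\dot Ya\big).$$

The last two terms are $O(r_J|u_{J^c}|)$ and $O(\kappa r_J|u|)$. □

We next remove cancellations between dependent fields. By Carathéodory's theorem for cones, $X_Iu_I$ is a nonnegative combination of linearly independent vectors among the $u_iX_i(y)$, $i\in I$. Selecting the first suitable subfamily in a fixed order gives new measurable inputs, which preserve $\dot y$ and (2). By constancy of the ranks, the selected fields are uniformly independent near $\bar x$. So the new inputs are locally integrable and satisfy

$$|u_J|\le C|X_J(y)u_J|\qquad\text{for all }J\subseteq I. \tag{11}$$

**Proposition 11** *For every $J\subseteq I$ there is a neighborhood $U_J$ of $\bar x$ such that every trajectory $y:[t_0,t_1]\to U_J$ satisfying (2) and (11) obeys*
$$\int_{t_0}^{t_1}|u_J|\le C\Big(\max_{[t_0,t_1]}r_J(y)+\int_{t_0}^{t_1}|u_{J^c}|\Big).$$

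This is trivial for $J=\emptyset$. Fix $J\neq\emptyset$ and assume the result for its proper subsets. We work in a ball contained in $U$ and in their neighborhoods, on which $r_J\le\rho_0$. Write $r(t)=r_J(y(t))$ and, where $r>0$,

$$h=\frac1r\sum_{j\in J}|u_jg_j(y)| .$$

In the next two claims, $[\alpha,\beta]$ is a compact interval on which $r>0$.

**Claim 3:** $\displaystyle\int_\alpha^\beta|u_J|\le C\Big(r(\beta)+\int_\alpha^\beta\big(h+|u_{J^c}|\big)\Big)$.

**PROOF.** Let $L$ be a Lipschitz constant of the $g_i$. Cut $[\alpha,\beta]$ into consecutive pieces as follows. A piece starting at $\tau$ ends when $|y-y(\tau)|$ first reaches $r(\tau)/(2L)$, or at $\beta$ if this does not happen. There are finitely many pieces, since $y$ is uniformly continuous and $\min r>0$.

On a piece $T$ starting at $\tau$ we have $r(\tau)/2\le r\le3r(\tau)/2$. An index $j\in J$ attaining the maximum $r(\tau)$ satisfies $|g_j|\ge r/3$ throughout $T$, so $|u_j|\le3h$. The induction hypothesis for $J\setminus\{j\}$ gives

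$$\int_T|u_J|\le C\Big(r(\tau)+\int_T\big(h+|u_{J^c}|\big)\Big).$$

On the last piece, $r(\tau)\le2r(\beta)$. On any other piece, apply (8) with $\rho=\theta r(\tau)$. Here $\theta\le1$ is a constant, small enough that the term $C\rho$ is at most half the displacement $r(\tau)/(2L)$. This gives $r(\tau)\le C\int_T(h+|u_{J^c}|)$. Summing over the pieces proves the claim. □

**Claim 4:** For every $\epsilon\in(0,1]$, if $y$ lies in a small enough neighborhood of $\bar x$, then

$$\int_\alpha^\beta h\le C\Big(r(\alpha)+r(\beta)+\epsilon\int_\alpha^\beta|u_J|+\frac1\epsilon\int_\alpha^\beta|u_{J^c}|\Big),$$

with $C$ independent of $\epsilon$.

**PROOF.** Apply Lemma 10 with $\delta=\epsilon^2$. By (2), $\dot W\le r(-h+\epsilon^2|u_J|+C|u_{J^c}|)$. Since $W$ may change sign, we use the regularized square root

$$\Phi(W,r)=\frac{W}{\sqrt{|W|+\epsilon^2r^2}} .$$

It is $C^1$ for $r>0$, and direct differentiation gives

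$$\frac1{2\sqrt{|W|+\epsilon^2r^2}}\le\frac{\partial\Phi}{\partial W}\le\frac1{\epsilon r},\qquad\Big|\frac{\partial\Phi}{\partial r}\Big|\le\epsilon .$$

As $|W|\le Cr^2$, we have $|\Phi|\le Cr$ and $\partial\Phi/\partial W\ge1/(Cr)$. Moreover $|\dot r|\le C(|u_J|+|u_{J^c}|)$. Therefore

$$\dot\Phi\le-\frac hC+C\epsilon|u_J|+\frac C\epsilon|u_{J^c}| ,$$

and we integrate over $[\alpha,\beta]$. □

**PROOF of Proposition 11.** Insert Claim 4 in Claim 3, and fix $\epsilon$ small enough to absorb the term in $\int|u_J|$, which is finite. This determines $U_J$ and gives

$$\int_\alpha^\beta|u_J|\le C\Big(r(\alpha)+r(\beta)+\int_\alpha^\beta|u_{J^c}|\Big).$$

Let $[\alpha,\beta]$ exhaust a connected component of $\{r>0\}$, and sum over the components. Since $r$ vanishes at all their endpoints except possibly $t_0$ and $t_1$, we obtain the required bound for the integral over $\{r>0\}$.

On $\{r=0\}$ we have $y=\pi_J(y)$, and so $\dot y=\dot\pi$ almost everywhere on this set. Then (7) gives $|\dot y|\le C|u_{J^c}|$, and (11) gives $|u_J|\le C|u_{J^c}|$. This completes the induction. □

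**PROOF of Theorem 2.** Take $\bar x=\bar y$, and $t$ so large that $y([t,\infty))\subset U_I\cap U$ and $\Delta=V(y(t))-V(\bar y)\le1$. Modify the inputs so that (11) holds. Theorem 1 gives $r_I(y(\tau))\le C|y(\tau)-\bar y|\le C\sqrt\Delta$ for $\tau\ge t$. Since $|g_i|\ge\rho_0$ for $i\notin I$, condition (2) gives $\int_t^\infty|u_{I^c}|\le\Delta/\rho_0$, as in [7]. Proposition 11 with $J=I$ now yields $\int_t^\infty|\dot y|\le C\sqrt\Delta$. □

## 6 Conclusions and Open Research Directions

The alternative between convergence and degeneracy found in [7] does not rely on coordinates. It holds for every finite family of Lipschitz vector fields, with an optimal error bound in terms of the energy. Lie brackets cannot prevent convergence at a regular point, although they can make the length infinite. At singular points they can prevent convergence persistently. Two questions remain.

*Length at a given point:* Proposition 5 identifies the families of fields for which every energy yields finite length at regular points. For a fixed energy, (A1)–(A3) are only sufficient. We do not have an explicit characterization of the nonsymmetric matrices $(X_jg_i)$ that force finite length.

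*Generic systems:* We have not tried to minimize the dimension in Theorem 6. What is the smallest dimension in which independent fields admit bounded non-convergent trajectories that persist under perturbation?
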